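# Graph Federated Learning at a Near-Optimal Non-Convex Rate with One Shared Representation per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph federated learning (GFL), the loss of a client depends on hidden representations held by other clients. The non-convex guarantee of Wu et al. for this problem has an error floor and worsens as the graph loses connectivity. Sharing the representation of every training example removes both defects, but multiplies the communication. We show that almost none of these representations need to be shared. Suppose that $N$ clients have independent data, and that in each round a client processes $I$ examples and shares one representation with its Jacobian. Under the usual $1/N$ scaling of the noise, after $T$ examples per client our method has expected squared gradient norm

$$\mathcal O\Big(\Big(1+\frac{\log^{3/2}(2I)}{\sqrt N}\Big)\frac IT+\frac1{(NT)^{2/3}}\Big).$$

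Up to the factor in parentheses, which is constant once $N\ge\log^3(2I)$, this matches the lower bound for zero-respecting methods with unlimited sharing. No heterogeneity or connectivity assumption is needed.

## 1 Introduction

Wu et al. [1] formulated GFL to train a graph model whose nodes are the clients of a federated system. In each round, a client takes $I$ local steps and uploads one averaged hidden representation with its Jacobian. Their Theorem 4.1 bounds the average squared gradient norm after $T$ steps of size $\eta$ by

$$\mathcal O\Big(\frac1{\eta T}\Big)+\mathcal O\Big(I^2\eta^2\Big[\frac{\sigma_{\mathcal G}^2}{N}+\sigma_H^2+\frac{\kappa^2\lambda_{\max}(B_NL^\dagger)}{N}\Big]\Big).\tag{1}$$

Here $\sigma_{\mathcal G}^2$ is the total gradient variance, $\sigma_H^2$ is the error of the shared representations, and the last term measures heterogeneity through the graph Laplacian. They deduce the rate $1/\sqrt{NT}+(N+\lambda_{\max}(B_NL^\dagger))I^2/T$. As the end of their proof notes, however, the terms $\sigma_{\mathcal G}^2/N+\sigma_H^2$ remain when $I\eta$ is small. Appendix C.2 gives a two-client example in which their algorithm does have an error floor.

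The direct repair is to exchange the representation of every example and run a method such as SPIDER [2]. This is optimal in rounds and examples, but multiplies the representation traffic by $I$. We therefore ask: **can the optimal rate be reached while sharing only one representation per round?**

**Contributions.** The answer is yes, up to a logarithmic factor that disappears when there are polylogarithmically many clients. The table gives the cost per client of reaching $\mathbb E\|\nabla F\|^2\le\epsilon^2$, for $N\le1/\epsilon$ and noise scaled as in Corollary 4.2.

| Method | Rounds | Examples | Shared representations |
|---|---|---|---|
| Wu et al. [1], ignoring the floor | $\epsilon^{-3}$ | $\epsilon^{-4}/N$ | $\epsilon^{-3}$ |
| SPIDER [2] with full sharing | $\epsilon^{-2}$ | $\epsilon^{-3}/N$ | $\epsilon^{-3}/N$ |
| This paper | $\epsilon^{-2}$ | $\epsilon^{-3}/N$ | $\big(1+\log^{3/2}(1/\epsilon)/\sqrt N\big)\epsilon^{-2}$ |
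| Lower bound | $\epsilon^{-2}$ | $\epsilon^{-3}/N$ | $\epsilon^{-3}/N$ *if every example is shared* |

- We give a method, GFL-Tree, and bound its error for every budget of rounds, examples and shared representations (Theorem 4.1). The bound has no floor and no heterogeneity term.
- With one shared representation per round, it nearly matches the lower bound for unlimited sharing (Corollary 4.2 and Proposition 4.3).
- For APPNP, the model used in [1], we verify the assumptions on every graph and keep all labels on the clients (Theorem 5.1).

## 2 Related Works

**Federated learning with coupled losses.** FedGCN [3] exchanges neighbor information once, before training. CE-FedGNN [4] reuses moving averages of embeddings and needs $\mathcal O(\epsilon^{-3})$ rounds and $\mathcal O(\epsilon^{-4})$ iterations, in a model where clients own subgraphs. FeDXL [5] obtains the same exponents for pairwise losses by exchanging predictions. In federated compositional optimization [6], the expectation lies inside the loss, so a mean is an adequate message. In GFL it lies outside.

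**Non-convex federated learning.** For uncoupled losses, control variates remove the heterogeneity term [7]; see [8] for recent sharp rates. Patel et al. [9] give lower bounds, building on [10, 11], and nearly matching algorithms. Proposition 4.3 restates these lower bounds for GFL and is not new.

**Debiasing and variance reduction.** Our method combines two earlier ideas. Gopalan et al. [12] showed that two parties can estimate an expectation under a product distribution to accuracy $\epsilon$ by exchanging $\mathcal O(1/\epsilon)$ samples. We use an $N$-client form of their debiasing protocol, analyzed through the Hoeffding decomposition [13, 14]. Binary trees of gradient differences were used for differential privacy in [15, 16], and nested reference points appear in [17]. Our descent inequality is the one used in [18]. What is new here is that, under debiasing, every level of the tree has the same amortized sharing cost. We know of no earlier result that attains the optimal round and example complexities of GFL with $\tilde{\mathcal O}(\epsilon^{-2})$ shared representations.

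**Notations.** We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean or operator norm. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The letters $c$ and $C$ denote positive universal constants.

## 3 Graph Federated Learning with Shared and Private Examples

### 3.1 Preliminaries

Client $j$ draws examples $\xi_j=(x_j,y_j)$ from a distribution $\mathcal D_j$, and $\Xi=(\xi_1,\dots,\xi_N)$. An encoder produces $h_j=\Psi_h(x_j;W)$, whose Jacobian in $W\in\mathbb R^p$ is $J_j$. A graph aggregator produces $(z_1,\dots,z_N)=\Psi_{\mathcal G}(h_1,\dots,h_N;W)$. As in [1], the objective is

$$F(W)=\mathbb Ef(W;\Xi),\qquad f(W;\Xi)=\frac1N\sum_{k=1}^N\ell(y_k,z_k).$$

### 3.2 Hidden Representation Sharing

The *record* of an example at $W$ is the pair $(h_j,J_j)$. For a general loss we append the label $y_j$; Section 5 avoids this for APPNP. By the chain rule, $\nabla f(W;\Xi)$ is a known function of $W$ and the $N$ records.

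Fix integers $1\le b\le I$. In one *round*, each client may:

- draw at most $I$ fresh examples, and compute the records of each at up to two parameter values chosen before it is drawn;
- upload at most $b$ records and one vector in $\mathbb R^p$.

The server then replies. We write $R$ for the number of rounds and $T=IR$. The upload size in [1] corresponds to $b=1$.

### 3.3 Gradient Estimation

Let $\psi(\Xi)$ be either $\nabla f(W;\Xi)$ or $\nabla f(W;\Xi)-\nabla f(W';\Xi)$. For $m\ge2$, the estimate $\mathrm{Est}(\psi,m)$ of $\mathbb E\psi$ is computed as follows. We take $K=Nm^2$ unless stated otherwise.

1. Client $j$ draws a *shared pool* $\mathcal B_j$ of $m$ examples and uploads their records. The server relays them to all clients.
2. A *random tuple* $\zeta$ has independent coordinates, with $\zeta_i$ uniform on $\mathcal B_i$. The server averages $\psi(\zeta)$ over $K$ independent random tuples and calls the result $v_0$.
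3. Client $j$ draws a *private pool* $\mathcal B_j'$ of $m^2$ examples. It averages $\psi(\zeta_j',\zeta_{-j})-\psi(\zeta)$ over $K$ independent draws of a random tuple $\zeta$ and a uniform $\zeta_j'\in\mathcal B_j'$. It uploads the result $v_j$.
4. The estimate is $v_0+\sum_{j=1}^Nv_j$.

Each client thus cancels the first-order error of its own shared pool. The remaining variance is of order $1/m^2$ rather than $1/m$ (Lemma A.1). The $K$ evaluations reuse stored records and need no further encoder calls.

**Privacy and cost.** Raw features are never transmitted. Unlike in the APPNP algorithm of [1], however, clients know the aggregator and receive individual records, up to $Nb$ per round. Jacobians can leak information [19], and we claim no formal privacy guarantee. Our results reduce the number of records disclosed.

### 3.4 Graph Federated Learning Procedure

Fix a depth $L\ge0$, pool sizes $m_0,\dots,m_L\ge2$, a step size $\eta$ and a number of steps $M$. The *level* $l(t)$ of step $t$ is the largest $l\le L$ such that $2^l$ divides $t$. Steps of level $L$ are *roots*. Every other step has a *parent* $t^-=t-2^{l(t)}$, whose level is higher.

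**Algorithm 1 (GFL-Tree).** For $t=0,\dots,M-1$:

1. If $t$ is a root, set $g^t=\mathrm{Est}\big(\nabla f(W^t;\cdot),\,m_L\big)$.
2. Otherwise set $g^t=g^{t^-}+\mathrm{Est}\big(\nabla f(W^t;\cdot)-\nabla f(W^{t^-};\cdot),\,m_{l(t)}\big)$.
3. Broadcast $W^{t+1}=W^t-\eta g^t$.

Output $\hat W$ drawn uniformly from $W^0,\dots,W^{M-1}$, or $W^0$ if $M=0$.

A step with pool size $m$ is spread over as many rounds as the budgets require. Sharing takes at most $\lceil2m/b\rceil$ rounds and the private pool takes $\lceil m^2/I\rceil$. With one spare round for Section 5, the step costs at most

$$3+2m/b+m^2/I\quad\text{rounds}.\tag{2}$$

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness).** $\nabla F$ is $\rho_f$-Lipschitz and $F(W^0)-\inf F\le\Delta$.

**Assumption 2 (Independent clients).** $\xi_1,\dots,\xi_N$ are independent. Their distributions are arbitrary.

**Assumption 3 (Stochastic gradient).** For all $W$ and $W'$:

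(i) $\mathbb E\nabla f(W;\Xi)=\nabla F(W)$ and $\operatorname{Var}\nabla f(W;\Xi)\le\sigma^2$;

(ii) $\operatorname{Var}\big(\nabla f(W;\Xi)-\nabla f(W';\Xi)\big)\le\rho_g^2\|W-W'\|^2$.

We take all four constants to be positive.

**Interpretation of Assumptions.** Assumptions 1 and 3(i) follow from the smoothness and variance assumptions of [1] when $F$ is bounded below, with $\sigma^2=\sigma_{\mathcal G}^2/N$. Assumption 3(ii) holds when the gradient is Lipschitz in the records and in $W$, and the records are Lipschitz in $W$. Conditions of this kind are used in [1] to analyze gradient compensation. We drop their bounds on $\sigma_H^2$ and $\kappa^2$, and we do not need a connected graph.

Assumption 2 is not imposed in [1], although it holds in their classification experiments once the graph and the client distributions are fixed. Some such condition is necessary when clients sample separately, because a run then depends only on the marginals. For example, let $f=\frac12(W-x_1x_2)^2$ with uniform signs $x_1,x_2$. The couplings $x_2=x_1$ and $x_2=-x_1$ have the same marginals, but their gradients are $W-1$ and $W+1$.

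### 4.2 Convergence Analysis

**Theorem 4.1.** *Let $N,R\ge1$ and $1\le b\le I$ be integers, and put $\Lambda=\lceil\log_2(2I)\rceil$. In each case below, the parameters of Algorithm 1 can be chosen so that it ends within $R$ rounds and satisfies the stated bound.*

*(i) Under Assumptions 1, 2 and 3(i),*

$$\mathbb E\|\nabla F(\hat W)\|^2\le C\Big[\frac{\rho_f\Delta}{R}+\sigma\sqrt{\frac{\rho_f\Delta}{IR}}+\Big(\frac{\rho_f\sigma\Delta}{bR}\Big)^{2/3}\Big].$$

*(ii) If Assumption 3(ii) also holds,*

$$\mathbb E\|\nabla F(\hat W)\|^2\le C\Big[\frac{\rho_f\Delta}{R}+\Big(\frac{\rho_g\sigma\Delta}{IR}\Big)^{2/3}+\frac{\sigma^2}{IR}+\frac{\rho_g\Delta\Lambda^{3/2}}{bR}+\frac{\sigma^2}{b^2R^2}\Big].$$

*Proof.* See Appendix A.2. ∎

Substituting the usual $1/N$ scaling of the noise into part (ii) gives the following.

**Corollary 4.2.** *Suppose $\sigma^2=\sigma_0^2/N$, $\rho_g^2=\rho_f^2/N$ and $R\ge\sigma_0^2/(N\rho_f\Delta)$. Then*

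$$\mathbb E\|\nabla F(\hat W)\|^2\le C\Big[\Big(1+\frac{\Lambda^{3/2}}{b\sqrt N}\Big)\frac{\rho_f\Delta}{R}+\Big(\frac{\rho_f\sigma_0\Delta}{NT}\Big)^{2/3}+\frac{\sigma_0^2}{NT}\Big].$$

The row for this paper in the table uses $I=\lceil1/(N\epsilon)\rceil$ and $b=\min\{I,\lceil\Lambda^{3/2}/\sqrt N\rceil\}$.

For the lower bound we consider aggregators without parameters. Call a coordinate *revealed* to a client if it is nonzero in a Jacobian computed earlier by that client, or by any client in an earlier round. A method is *zero-respecting* if it starts at $0$, its clients query only points supported on coordinates revealed to them, and its output is supported on coordinates revealed to some client. Algorithm 1 started at $0$ has this property.

**Proposition 4.3 (after [9–11]).** *Let $N\ge2$. For every zero-respecting method with $R$ rounds and $I$ examples per round, even with unlimited uploads, some problem satisfying Assumptions 1–3 with $\sigma^2=\sigma_0^2/N$ and $\rho_g^2=\rho_f^2/N$ has*

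$$\mathbb E\|\nabla F(\hat W)\|^2\ge c\min\Big\{\rho_f\Delta,\ \frac{\rho_f\Delta}{R}+\Big(\frac{\rho_f\sigma_0\Delta}{NT}\Big)^{2/3}+\frac{\sigma_0^2}{NT}\Big\}.$$

*Proof.* See Appendix C.1. ∎

**Remark 1 (Comparison with [1]).** Take $b=1$ and $\sigma^2=\sigma_{\mathcal G}^2/N$, and suppress constants as in [1]. Part (i) becomes $1/\sqrt{NT}+I/T+N^{-1/3}(I/T)^{2/3}$. Since

$$(I/T)^{2/3}=(1/\sqrt{NT})^{2/3}(NI^2/T)^{1/3},$$

this is already at most a constant times the rate stated in [1], and it has no floor. Corollary 4.2 improves $1/\sqrt{NT}$ to $(NT)^{-2/3}$ and $NI^2/T$ to $\tilde{\mathcal O}(I/T)$. Unlike (1), our bounds do not improve when $\kappa$ is small.

**Remark 2 (Comparison with full sharing).** A method that shares the record of every example it uses effectively has $I=b$. Proposition 4.3 then forces an error of order $(NbR)^{-2/3}$. With the same upload budget and enough private examples, GFL-Tree reaches $\tilde{\mathcal O}(1/R)$.

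## 5 GFL-Tree for APPNP Classification

In APPNP [20], $z_k=\sum_jA_{kj}h_j$, where $A$ is a convex combination of powers of the symmetrically normalized adjacency matrix with self-loops. Thus $A$ is symmetric and entrywise nonnegative, with $\|A\|\le1$. Let $\tau\ge1$ be its largest row sum, which equals $1$ on every regular graph. The loss is cross-entropy with one-hot labels.

Write $B_k=\sum_jA_{kj}J_j$ and let $\pi$ be the softmax. Then $\nabla f=\psi^\circ-\psi^y$, where

$$\psi^\circ=\frac1N\sum_kB_k^\top\pi(z_k),\qquad\psi^y=\frac1N\sum_kB_k^\top y_k.$$

The first part involves no labels, and we estimate it by $\mathrm{Est}$ with $K=m^2$. The second is linear in the Jacobians, so the averaged Jacobians of [1] suffice. Let bars denote averages over private pools. Client $j$ uploads $\bar J_j$, which counts as one record. The server sends $\sum_{j\ne k}A_{kj}\bar J_j$ to client $k$, who returns the $k$-th summand of

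$$\hat\psi^y=\frac1N\sum_k\Big[A_{kk}\overline{J_k^\top y_k}+\Big(\sum_{j\ne k}A_{kj}\bar J_j\Big)^\top\bar y_k\Big].\tag{3}$$

This uses the spare round in (2). For a gradient difference, each $J_j$ in (3) is replaced by the difference of the two Jacobians.

**Theorem 5.1.** *Let Assumption 2 hold and let the encoder be twice continuously differentiable in $W$. Suppose that, for all $j$, all $W$ and all unit vectors $v$, we have $\|J_j\|\le G$, $\|\partial_vJ_j\|\le\beta$, and $\mathbb E\|h_j-h_j'\|^2\le\nu^2$ for an independent copy $h_j'$. Then, on every graph, the procedure above transmits no labels and satisfies Theorem 4.1 with $\Delta=F(W^0)$ and*

$$\rho_f=2\beta+G^2,\qquad\sigma^2=\frac{CG^2(1+\nu^2)}{N},\qquad\rho_g^2=\frac{C(\beta+\tau G^2)^2(1+\nu^2)}{N}.$$

*Proof.* See Appendix A.3. ∎

The graph enters only through $\tau$. A cycle and a complete graph receive the same guarantee.

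## 6 Conclusion

When clients have independent data, one shared representation per round is enough for GFL to attain the optimal non-convex rate up to the factor $1+\log^{3/2}(2I)/\sqrt N$. We do not know whether this factor is necessary for small $N$. It also remains open whether the same rate is possible when clients receive only aggregated representations.

## Appendix A Proofs of Main Results

### A.1 Basic Decomposition

Under Assumption 2, every square-integrable $\psi(\Xi)$ has a Hoeffding decomposition $\psi=\sum_{S\subseteq[N]}\psi_S$ [13, 14]. Here $\psi_\emptyset=\mathbb E\psi$, and $\psi_S$ depends only on $(\xi_j)_{j\in S}$ and integrates to zero in each of these variables. Put $w_S=\mathbb E\|\psi_S\|^2$, and let $\xi_j'$ be an independent copy of $\xi_j$. Orthogonality gives

$$\operatorname{Var}\psi=\sum_{S\ne\emptyset}w_S,\qquad\mathcal E(\psi):=\frac12\sum_{j=1}^N\mathbb E\|\psi(\xi_j',\xi_{-j})-\psi(\Xi)\|^2=\sum_S|S|\,w_S.$$

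Hence $\operatorname{Var}\psi\le\mathcal E(\psi)\le N\operatorname{Var}\psi$, and $\mathcal E^{1/2}$ is a seminorm.

### A.2 Proof of Theorem 4.1

We use three technical lemmas, proved in Appendix B.

**Lemma A.1.** *For $m\ge2$, $\mathrm{Est}(\psi,m)$ is unbiased for $\mathbb E\psi$. Its variance is at most $7\operatorname{Var}(\psi)/m^2$ if $K=Nm^2$, and at most $7\mathcal E(\psi)/m^2$ if $K=m^2$.*

**Lemma A.2.** *Let Assumption 1 hold. Suppose that, given the past, the estimate drawn at step $t$ is unbiased for $\nabla F(W^t)$ at a root and for $\nabla F(W^t)-\nabla F(W^{t^-})$ otherwise. Suppose its conditional variance is at most $7\sigma^2/m_L^2$ at a root and at most $7\rho_g^2\|W^t-W^{t^-}\|^2/m_{l(t)}^2$ otherwise. Put*

$$V=\sum_{l<L}\frac{4^l}{m_l^2},\qquad\eta=\frac1{2\rho_f+4\rho_g\sqrt V}.$$

*Then, for $M\ge1$,*

$$\mathbb E\|\nabla F(\hat W)\|^2\le\frac{4\rho_f\Delta+8\rho_g\Delta\sqrt V}{M}+\frac{7\sigma^2}{m_L^2}.$$

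**Lemma A.3.** *Let $Q=2^L\le M$ and $\theta_l=\sqrt I\,2^{l/2}2^{-(L-l)/4}$. Set $m_l=\lceil\mu_l\rceil+1$, where*

$$\mu_l=\begin{cases}\min\{\theta_l,\ b2^l/\Lambda\},&l<\min\{\Lambda,L\},\\ \theta_l,&\Lambda\le l<L,\\ \min\{\sqrt{IQ},\ bQ\},&l=L.\end{cases}$$

*Then Algorithm 1 takes at most $90M$ rounds, and*

$$V\le\frac{\Lambda^3}{b^2}+\frac{3Q}{I},\qquad\frac1{m_L^2}\le\frac1{IQ}+\frac1{b^2Q^2}.$$

**Remark 3.** A step of level $l$ spans $2^l$ updates, so by Lemma A.1 its error is proportional to $2^l/m_l$. Its amortized sharing cost is proportional to $m_l/2^l$. The choice $m_l\propto2^l$ makes both quantities independent of $l$. With an ordinary minibatch the error would be $2^l/\sqrt{m_l}$, and no such balance would exist.

**Main proof of Theorem 4.1.** Each step uses fresh examples, so Lemma A.1 and Assumption 3 give the hypotheses of Lemma A.2. If $L=0$, then $V=0$ and Assumption 3(ii) is not used. We also use $\|\nabla F(W^0)\|^2\le2\rho_f\Delta$, which follows from Assumption 1.

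*Part (ii).* If $R<90$, output $W^0$. Otherwise let $M=\lfloor R/90\rfloor\ge R/180$, and define

$$Q_1=\Big(\frac{\sigma^2M}{\rho_g\Delta\sqrt I}\Big)^{2/3},\qquad Q_*=\min\big\{M,\ \max\{1,\ I/b^2,\ Q_1\}\big\}.$$

Let $Q$ be the largest power of two not exceeding $Q_*$, and use the pool sizes of Lemma A.3. The value $Q_1$ satisfies

$$\frac{\rho_g\Delta}{M}\sqrt{\frac{Q_1}{I}}=\frac{\sigma^2}{IQ_1}=\Big(\frac{\rho_g\sigma\Delta}{IM}\Big)^{2/3}=:E.$$

If $Q=1$, then $V=0$. If $Q\ge2$, then $Q\le\max\{I/b^2,Q_1\}$. In both cases

$$\frac{\rho_g\Delta\sqrt V}{M}\le\frac{\rho_g\Delta}{M}\cdot\frac{\Lambda^{3/2}+\sqrt3}{b}+\sqrt3\,E.$$

It remains to bound the root term. If $Q_*=M$, then $Q>M/2$, so

$$\frac{\sigma^2}{m_L^2}\le\frac{2\sigma^2}{IM}+\frac{4\sigma^2}{b^2M^2}.$$

If $Q_*<M$, then $Q>I/(2b^2)$ and $Q>Q_1/2$, so $\sigma^2/m_L^2\le3\sigma^2/(IQ)\le6E$. Inserting these bounds into Lemma A.2 proves (ii).

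*Part (i).* Define

$$q_1=\sigma\sqrt{\frac{R}{I\rho_f\Delta}},\qquad q_2=\Big(\frac{\sigma^2R}{b^2\rho_f\Delta}\Big)^{1/3},\qquad q=\lceil\max\{q_1,q_2\}\rceil.$$

The bracket in (i) equals $\rho_f\Delta(1+q_1+q_2)/R$, so it suffices to prove the bound $C\rho_f\Delta q/R$. If $R<19q$, output $W^0$.

Otherwise take $L=0$ and $m_0=\lceil\min\{\sqrt{Iq},bq\}\rceil+1$. By (2), a step costs at most $15+4q\le19q$ rounds, so we may take $M=\lfloor R/(19q)\rfloor\ge R/(38q)$. Lemma A.2 gives

$$\mathbb E\|\nabla F(\hat W)\|^2\le\frac{152\rho_f\Delta q}{R}+\frac{7\sigma^2}{Iq}+\frac{7\sigma^2}{b^2q^2}.$$

Finally, $\sigma^2/(Iq)\le\rho_f\Delta q/R$ because $q\ge q_1$, and $\sigma^2/(bq)^2\le\rho_f\Delta q/R$ because $q\ge q_2$. ∎

### A.3 Proof of Theorem 5.1

Let $a=A\mathbf 1$ be the vector of row sums. Since $\|A\|\le1$, we have $\|a\|^2\le N$, $\|Aa\|^2\le N$ and $\sum_ka_k\le N$. Also $\|B_k\|\le Ga_k$ and $\|\partial_vB_k\|\le\beta a_k$.

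The softmax satisfies $\|\pi\|\le1$. Its Jacobian $\Sigma=\operatorname{diag}(\pi)-\pi\pi^\top$ has norm at most $1$ and is therefore $3$-Lipschitz. For a unit vector $v$,

$$N\partial_v\psi^\circ=\sum_k\big[(\partial_vB_k)^\top\pi(z_k)+B_k^\top\Sigma(z_k)B_kv\big],\qquad N\partial_v\psi^y=\sum_k(\partial_vB_k)^\top y_k.$$

Hence $\|\nabla^2f\|\le\frac1N\sum_k(2\beta a_k+G^2a_k^2)\le2\beta+G^2$. The loss is nonnegative, so Assumption 1 holds with the stated constants.

Now resample $\xi_j$ and put $d_j=\|h_j-h_j'\|$. Then $z_k$, $B_k$ and $\partial_vB_k$ change by at most $A_{kj}d_j$, $2GA_{kj}$ and $2\beta A_{kj}$ respectively. Among the labels only $y_j$ changes, by at most $2$. Changing one factor at a time and using the symmetry of $A$ gives the following bounds.

| Quantity | Bound on its change |
|---|---|
| $N\psi^\circ$ | $2Ga_j+Gd_j(Aa)_j$ |
| $N\psi^y$ | $4Ga_j$ |
| $N\partial_v\psi^\circ$ | $2\beta a_j+(\beta d_j+4G^2+3\tau G^2d_j)(Aa)_j$ |
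| $N\partial_v\psi^y$ | $4\beta a_j$ |

Square these bounds, take expectations and sum over $j$. For a large enough $C$ in the definitions of $\sigma^2$ and $\rho_g^2$, this gives

$$\mathcal E(\psi^\circ),\ \mathcal E(\psi^y)\le\sigma^2/4,\qquad\mathcal E(\partial_v\psi^\circ),\ \mathcal E(\partial_v\psi^y)\le\rho_g^2/4.$$

Integrate along the segment from $W'$ to $W$ and apply Minkowski's inequality. The difference of either part between $W$ and $W'$ then has $\mathcal E\le\rho_g^2\|W-W'\|^2/4$.

The estimate (3) is the average of $\psi^y$ over all tuples formed from the private pools. It is therefore unbiased. By the orthogonality argument in Appendix B.1, its variance is $\sum_{S\ne\emptyset}w_Sm^{-2|S|}\le\mathcal E(\psi^y)/m^2$.

Lemma A.1 and the inequality $\operatorname{Var}(X-Y)\le2\operatorname{Var}X+2\operatorname{Var}Y$ bound the variance of the combined estimate by $4\sigma^2/m^2$. For a difference, the same argument gives $4\rho_g^2\|W-W'\|^2/m^2$. The hypotheses of Lemma A.2 thus hold, and the main proof of Theorem 4.1 applies unchanged. ∎

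## Appendix B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Let $\hat P$ be the average over $\prod_i\mathcal B_i$, and let $\hat P^{(j)}$ be the same average with $\mathcal B_j$ replaced by $\mathcal B_j'$. Given all the pools, the estimate has mean

$$U=\hat P\psi+\sum_j(\hat P^{(j)}-\hat P)\psi.$$

Since $\hat P^{(j)}\psi_S=\hat P\psi_S$ for $j\notin S$,

$$U-\mathbb E\psi=\sum_{S\ne\emptyset}\Big[(1-|S|)\hat P\psi_S+\sum_{j\in S}\hat P^{(j)}\psi_S\Big].$$

For $j\in S$, the terms $\hat P\psi_S$ and $\hat P^{(j)}\psi_S$ are averages of $m^{|S|}$ and $m^{|S|+1}$ evaluations of $\psi_S$. Every evaluation has mean zero, so the estimate is unbiased.

Any two distinct evaluations in the display use different sets of draws. Some draw therefore occurs in exactly one of them, and integrating it out shows that the two are orthogonal. Consequently

$$\operatorname{Var}U=\frac1{m^2}\sum_{S\ne\emptyset}w_S\big[(|S|-1)^2m^{2-|S|}+|S|\,m^{1-|S|}\big].$$

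The bracket equals $1$ when $|S|=1$. When $|S|=d\ge2$, it is at most $(d-1)^22^{2-d}+d\,2^{1-d}\le\frac94+1$. Thus $\operatorname{Var}U\le\frac{13}{4}\operatorname{Var}(\psi)/m^2$.

Given the pools, $v_0,\dots,v_N$ are independent, and each is an average of $K$ i.i.d. terms. Unconditionally, $(\zeta,\zeta_j')$ has the law of $(\Xi,\xi_j')$. The expected conditional variance of the estimate is therefore at most $(\operatorname{Var}\psi+2\mathcal E(\psi))/K$. Add the two contributions and use $\operatorname{Var}\psi\le\mathcal E(\psi)\le N\operatorname{Var}\psi$ to obtain both claims. ∎

### B.2 Proof of Lemma A.2

Let $\delta^t$ be the estimate drawn at step $t$ minus its conditional mean. The $\delta^t$ are martingale differences, and all second moments are finite by induction on $t$.

The *ancestors* of $t$ are $t,t^-,(t^-)^-,\dots$, ending at the first root. Telescoping shows that $e^t=g^t-\nabla F(W^t)$ is the sum of $\delta^s$ over these ancestors. They do not depend on the randomness, so

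$$\mathbb E\|e^t\|^2=\sum_{s\text{ ancestor of }t}\mathbb E\|\delta^s\|^2.$$

Every $t$ has exactly one root ancestor. A step $s$ of level $l<L$ can be an ancestor only of the $2^l$ steps in $[s,s+2^l)$. For such an $s$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|\delta^s\|^2\le\frac{7\rho_g^2\eta^22^l}{m_l^2}\sum_{r=s-2^l}^{s-1}\mathbb E\|g^r\|^2.$$

For a fixed level $l$, the intervals $[s-2^l,s)$ are disjoint. Summing over steps and levels yields

$$\sum_{t<M}\mathbb E\|e^t\|^2\le\frac{7M\sigma^2}{m_L^2}+7\rho_g^2\eta^2V\sum_{t<M}\mathbb E\|g^t\|^2.\tag{4}$$

Smoothness and the polarization identity give

$$F(W^{t+1})\le F(W^t)-\frac\eta2\|\nabla F(W^t)\|^2-\frac\eta2(1-\rho_f\eta)\|g^t\|^2+\frac\eta2\|e^t\|^2.$$

Sum over $t$, take expectations and insert (4). Since $\rho_f\eta+7\rho_g^2\eta^2V\le\frac12+\frac7{16}<1$, the terms in $\|g^t\|^2$ can be dropped. This leaves

$$\frac1M\sum_{t<M}\mathbb E\|\nabla F(W^t)\|^2\le\frac{2\Delta}{\eta M}+\frac{7\sigma^2}{m_L^2}.\qquad∎$$

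### B.3 Proof of Lemma A.3

We have $\max\{2,\mu_l\}\le m_l\le\mu_l+2$, which gives the bound on $1/m_L^2$. Next,

$$V\le\Lambda\cdot\frac{\Lambda^2}{b^2}+\sum_{l<L}\frac{4^l}{\theta_l^2}=\frac{\Lambda^3}{b^2}+\frac QI\sum_{l<L}2^{-(L-l)/2}\le\frac{\Lambda^3}{b^2}+\frac{3Q}{I}.$$

Consider the sum $\sum_l2^{-l}\mu_l$. The levels $l<\min\{\Lambda,L\}$ contribute at most $b$, and so does the root. Because $2^\Lambda\ge2I$, the remaining levels contribute at most $\sqrt I\sum_{l\ge\Lambda}2^{-l/2}\le3$. Hence

$$\sum_l2^{-l}m_l\le2b+3+4\le9b.$$

Since $\mu_l\le\theta_l$ for every $l\le L$, we also have $\sum_l2^{-l}\mu_l^2\le I\sum_{l\le L}2^{-(L-l)/2}\le4I$. Using $m_l^2\le2\mu_l^2+8$,

$$\sum_l2^{-l}m_l^2\le8I+16\le24I.$$

As $Q\le M$, at most $2M2^{-l}$ steps have level $l$. By (2), the number of rounds is at most $3M+2M(18+24)\le90M$. ∎

## Appendix C Additional Results

### C.1 Proof of Proposition 4.3

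The constructions follow [9–11]. We use a scalar representation, the identity aggregator and the loss $\ell(y,z)=z$, so that $f=\frac1N\sum_jh_j$. A variance bound $\sigma_0^2$ and a noise Lipschitz constant $\rho_f$ at each client then give Assumption 3 with the required constants.

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>\frac12$ and $\Psi(t)=0$ otherwise, and let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds$. For $x\in\mathbb R^D$, with $x_0=1$, define

$$\lambda_i(x)=\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i),\qquad F_D=\sum_{i=1}^D\lambda_i.$$

By [11, Lemma 2], $F_D(0)-\inf F_D\le12D$, the gradient $\nabla F_D$ is $152$-Lipschitz, and $\|\nabla F_D(x)\|>1$ whenever $x_D=0$. Each $\lambda_i$ and its first two derivatives are bounded, and they vanish when $|x_{i-1}|\le\frac12$.

We use objectives $F(W)=\epsilon\chi F_D(W/\chi)$. Such an $F$ has smoothness constant $152\epsilon/\chi$ and initial gap at most $12D\epsilon\chi$. Its gradient has norm above $\epsilon$ when $W_D=0$. Put $n=NT$. It suffices to treat the largest of the three terms in the sum.

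*First term.* Give the odd links $\lambda_i$ to $\lfloor N/2\rfloor$ clients and the even links to the others, scaled so that the average is $F$. There is no noise. No client holds two consecutive links, so each round reveals at most one new coordinate. Take $D=R+1$, $\chi=152\epsilon/\rho_f$ and $\epsilon^2=\rho_f\Delta/(1824D)$. The output then has $\hat W_D=0$.

*Third term.* In dimension one, let every client have $h=\frac{\rho_f}{2}W^2-\epsilon\omega W/q$, where $\omega\sim\mathrm{Bernoulli}(q)$ and $q=1/(2n)$. Take $\epsilon^2=\min\{\sigma_0^2/(2n),\rho_f\Delta\}$, so that the assumptions hold. With probability at least $\frac12$, all draws have $\omega=0$. The output is then $0$, where $|F'|=\epsilon$.

*Second term.* Fix a smooth $\gamma:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac14,\frac14]$ and $1$ outside $(-\frac12,\frac12)$. Fix a smooth $\vartheta$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. Define

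$$\Gamma(x)=\sum_{i=1}^D\vartheta\Big(\sum_{k\ge i}\gamma(x_k)\Big)\lambda_i(x).$$

The $i$-th summand and its derivatives vanish unless $|x_{i-1}|>\frac12$ and $|x_k|<\frac12$ for all $k\ge i$. This happens for at most one $i$. Moreover $(\gamma')^2\le2\|\gamma''\|_\infty\gamma$, so the first two derivatives of each $\vartheta$ factor are bounded independently of $D$. Hence $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|$ are at most a universal constant $C_0\ge152$.

If $x$ is supported on $[k]$, then $\partial_j\Gamma(x)=\partial_jF_D(x)$ for $j>k$, and both vanish for $j>k+1$. Let every client have

$$h=\epsilon\chi\big[F_D+(\omega/q-1)\Gamma\big](W/\chi),\qquad\omega\sim\mathrm{Bernoulli}(q).$$

An example can extend the revealed coordinates by at most one, and only if $\omega=1$. Take $\chi=\sigma_0/\rho_f$, $q=C_0^2\epsilon^2/\sigma_0^2$ and $D=\lceil2nq\rceil$. By Markov's inequality, $\hat W_D=0$ with probability at least $\frac12$.

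The noise bounds hold by the choice of $q$ and $\chi$. The condition $q\le1$, the smoothness bound and the gap bound all hold for

$$\epsilon^2=c\min\big\{(\rho_f\sigma_0\Delta/n)^{2/3},\ \sigma_0^2,\ \rho_f^2\Delta^2/\sigma_0^2\big\}.$$

When the second term of the sum is the largest, it is at least $\rho_f\Delta/n$ and at least $\sigma_0^2/n$. These two inequalities imply, respectively, that it is at most $\sigma_0^2$ and at most $\rho_f^2\Delta^2/\sigma_0^2$. It therefore attains the minimum. ∎

### C.2 The Error Floor of Sharing Mean Representations

Consider Algorithm 1 of [1] on two clients joined by an edge, so that $A_{11},A_{21}>0$. Use two classes and the encoder $h=(Wx,0)$ with scalar $W$.

Client 1 has a uniform sign $x_1$. Its label is the first class with probability $\frac34$ if $x_1=1$ and with probability $\frac14$ if $x_1=-1$. Eight examples realize this distribution exactly. Client 2 has $x_2=0$ and a fixed label. Use full local batches and start at $W^0=(\ln3)/A_{11}$.

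All mean representations and mean Jacobians are zero, so the local gradient of client 2 is zero. The local gradient of client 1 is also zero, because its predictions equal the true conditional probabilities. The algorithm therefore stays at $W^0$ for every $\eta$, $I$ and $T$.

The true loss of client 2, however, depends on $x_1$, and

$$F'(W^0)=\frac{A_{21}}{4}\tanh\Big(\frac{A_{21}W^0}{2}\Big)>0.$$

The mean squared representation error along this run is the constant $(W^0)^2$. Hence the $\sigma_H^2$ floor in the proof of [1] cannot be removed for that algorithm.
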